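# Cox's Theorem Without the Density Axiom, for Smooth Nondegenerate Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that conditional plausibilities lie in $[0,1]$, that conjunction is governed by a strictly increasing $C^2$ function $F$, and that negation is governed by a strictly decreasing $C^1$ function $S$, both with the usual boundary values. We show that a plausibility measure with infinitely many values is then a rescaled probability, provided that $F$ is *nondegenerate*: its mixed derivative at the origin is not zero. Nondegeneracy is automatic if the unconditional values are dense. We assume neither associativity, nor Paris's density axiom, nor that the domain can be extended. The proviso cannot be dropped: we construct an infinite counterexample with $C^\infty$ rules. On domains with $n$ disjoint non-null events, nondegenerate $C^\infty$ rules force the laws of probability up to an error of $O(1/n)$. Analytic rules force them exactly once $n$ passes a threshold that depends on the rules. We also answer a question of Friedman and Halpern by showing that addition need not be associative in Fine's comparative probability.

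## 1 INTRODUCTION

Why should degrees of belief be combined by addition and multiplication? Friedman and Halpern [1995] study this question using *plausibility measures*, which have almost no structure until axioms are added. Simple axioms yield operations $\oplus$ and $\otimes$ that play the roles of $+$ and $\times$. However, the axioms make these operations associative only on triples of values that come from a single configuration of events. Friedman and Halpern asked whether $\oplus$ is fully associative in the more restrictive framework of Fine [1973].

The same gap affects the best-known justification of probability. Cox [1946] assumed that the plausibilities of conjunctions and negations are determined by smooth functions $F$ and $S$, and concluded that plausibility is probability up to a change of scale. His proof needs certain functional equations, including associativity, to hold for all arguments. Paris [1994] obtained them from a strong *density axiom*, which says that chains of events realize a dense set of triples of values. Halpern [1999a] showed that without some such addition the conclusion fails on a finite domain. He suggested that smooth rules would be insufficient on infinite domains too, and asked what would give the conclusion in finite settings.

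In this paper we determine what smooth, strictly monotonic rules imply by themselves. The main results, under the standing assumptions of Definition 2.2, are as follows.

- If the mixed derivative $\partial_1\partial_2F(0,0)$ is not zero, then every plausibility measure with infinitely many values is a rescaled probability (Theorem 3.1). The values may be arbitrarily sparse.
- If the unconditional values are dense, this condition on $F$ holds automatically (Theorem 3.2).
- The condition cannot be dropped, even for $C^\infty$ rules (Theorem 3.3). So Halpern's suggestion is correct, but only for degenerate rules.
- For nondegenerate $C^\infty$ rules, a space with $n$ disjoint non-null events is within $O(1/n)$ of a rescaled probability (Theorem 4.1). For analytic rules, all sufficiently large spaces are exactly rescaled probabilities (Theorem 4.2).

The proof of the main theorem solves no functional equation. It uses a very unlikely event $E$ as a probe. Given disjoint events $A$ and $A'$, we can adjoin $E$ to $A'$, which slightly lowers the relative plausibility of $A$, or to $A$, which slightly raises it. The original value lies between the two results. Its relative position in that short interval converges to the probability of $A$ given $A\cup A'$.

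Section 2 sets up the framework and settles the question about Fine's axioms. Section 3 treats infinite spaces and compares our results with earlier ones. Section 4 applies the method to finite spaces, and Section 5 lists what remains open.

## 2 PLAUSIBILITY SPACES AND THEIR RULES

Let $\mathcal F$ be an algebra of subsets of $W$, whose members we call *events*. A (real-valued) *plausibility measure* is a map $\mathrm{Pl}:\mathcal F\to[0,1]$ that is monotonic under inclusion and has $\mathrm{Pl}(\emptyset)=0$ and $\mathrm{Pl}(W)=1$. It is *decomposable* if $\mathrm{Pl}(A)\le \mathrm{Pl}(A')$ and $\mathrm{Pl}(B)\le \mathrm{Pl}(B')$ imply $\mathrm{Pl}(A\cup B)\le \mathrm{Pl}(A'\cup B')$ whenever both unions are disjoint. In that case $\mathrm{Pl}(A)\oplus\mathrm{Pl}(B)=\mathrm{Pl}(A\cup B)$, for disjoint $A$ and $B$, defines a partial operation.

Fine's comparative probability also requires that $\mathrm{Pl}(A)\le\mathrm{Pl}(B)$ if and only if $\mathrm{Pl}(A\cup C)\le\mathrm{Pl}(B\cup C)$, whenever $C$ is disjoint from $A\cup B$. The following example, in the style of [Kraft et al. 1959], shows that this does not make $\oplus$ associative.

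**Example 2.1:** Let $W=\{1,2,10,11,22\}$, and measure plausibility in units of $1/46$. The only sets with sum 23 are $Q=\{1,22\}$ and its complement $\overline Q$. Let $\mathrm{Pl}(Q)=23.5$ and $\mathrm{Pl}(\overline Q)=22.5$, and give every other set its sum.

This order differs from the order of sums only on the pair $\{Q,\overline Q\}$. If $\{A,B\}$ or $\{A\cup C,B\cup C\}$ is that pair, then $C=\emptyset$, so Fine's requirement holds. Decomposability could fail only if $A\cup B=Q$, $A'\cup B'=\overline Q$, and corresponding parts have equal sums. The only subset sums common to $Q$ and $\overline Q$ are 0 and 23. One of the premises would therefore be $\mathrm{Pl}(Q)\le\mathrm{Pl}(\overline Q)$, which is false.

Now $1\oplus11=12=\mathrm{Pl}(\{2,10\})$ and $11\oplus11=\mathrm{Pl}(\{1,10\}\cup\{11\})=22$. Hence
$$(1\oplus11)\oplus11=22.5\ne23.5=1\oplus(11\oplus11).$$
The failure depends only on the order, so no other numerical representation avoids it. ∎

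We turn to conditioning. An event is *null* if its plausibility is 0. A *space* consists of a plausibility measure together with, for each non-null $B$, a plausibility measure $\mathrm{Pl}(\cdot|B)$, where $\mathrm{Pl}(A|B)=\mathrm{Pl}(A\cap B|B)$ and $\mathrm{Pl}(A|W)=\mathrm{Pl}(A)$. The *size* of a space is the supremum of the numbers of pairwise disjoint non-null events in it.

**Definition 2.2:** A pair of *rules* $(F,S)$ consists of functions $F:[0,1]^2\to[0,1]$ and $S:[0,1]\to[0,1]$ with the following properties.

- $F$ is strictly increasing in each argument on $(0,1]^2$, $F(x,1)=F(1,x)=x$, and $F(x,0)=F(0,x)=0$.
- $S$ is strictly decreasing, $S(0)=1$, and $S(1)=0$.
- $F$ is $C^2$ and $S$ is $C^1$, up to and including the boundary.

A space *obeys* the rules if it satisfies:

**PROD.** $\mathrm{Pl}(A|C)=F(\mathrm{Pl}(A|B),\mathrm{Pl}(B|C))$ if $A\subseteq B\subseteq C$ and $B$ is non-null.

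**NEG.** $\mathrm{Pl}(\overline A|B)=S(\mathrm{Pl}(A|B))$ if $B$ is non-null. ∎

A space is a *rescaled probability* if there are an increasing bijection $g$ of $[0,1]$ and a finitely additive probability $\mu$ such that $g(\mathrm{Pl}(A|B))=\mu(A|B)$ for all $A$ and all non-null $B$.

The function $F$ is the $\otimes$ of [Friedman and Halpern 1995]. We could equally start from their $\oplus$ in place of $S$. Suppose that disjoint unions, under every condition, are governed by a $C^1$ function $G:[0,1]^2\to\mathbb R$ with positive partial derivatives and $G(x,0)=G(0,x)=x$. Then $G(x,S(x))=1$ defines a suitable $S$, as smooth as $G$. In a rescaled probability, $\oplus$ and $\otimes$ are associative, commutative, and distributive wherever they are defined.

Three objects attached to the rules are used throughout:
$$f(y)=\partial_1F(0,y),\qquad h=f\circ S,\qquad \kappa=-h'(0).$$
The function $f$ is $C^1$ and nondecreasing, with $f(0)=0$ and $f(1)=1$. Since $F$ vanishes on both axes, the quotients $F(x,y)/x$ and $F(x,y)/y$ extend to Lipschitz functions on the square, and
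$$F(x,y)=xy\,\Phi(x,y),\quad\text{with }\Phi\text{ continuous and }\Phi(0,0)=f'(0).$$
We call $F$ *nondegenerate* if $f'(0)=\partial_1\partial_2F(0,0)$ is positive. This says that $F(x,x)$ is of order $x^2$ for small $x$. It implies that $f>0$ on $(0,1]$.

We use some immediate consequences of the axioms without comment. We have $S(S(x))=x$ whenever $x$ is a value of Pl. For $A\subseteq B$ we have $\mathrm{Pl}(A)\le\mathrm{Pl}(A|B)$. Moreover, $\mathrm{Pl}(A|B)$ is 0 exactly when $A$ is null, and 1 exactly when $B\setminus A$ is null. Consequently, adding a null event to $A$ does not change $\mathrm{Pl}(A)$, while adding a disjoint non-null event increases it.

**Lemma 2.3:** *Fix a pair of rules. There are a constant $\eta\in(0,1/2)$ and integers $N(\delta)$, for $0<\delta<1$, such that the following hold in every space obeying the rules.*

*(a) There are no $N(\delta)$ pairwise disjoint events of plausibility at least $\delta$.*

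*(b) If $C$ and $E$ are disjoint and have plausibility at most $\eta$, then*
$$\tfrac12\mathrm{Pl}(E)\le\mathrm{Pl}(C\cup E)-\mathrm{Pl}(C)\le3\,\mathrm{Pl}(E).$$

*(c) Suppose that $\mathrm{Pl}(E_n)\to0$, that $B$ is non-null, and that $A_n$ and $B_n$ agree with $A$ and $B$ outside $E_n$. Then $B_n$ is eventually non-null, and $\mathrm{Pl}(A_n|B_n)\to\mathrm{Pl}(A|B)$.*

*(d) The following are equivalent: the size is infinite; $\mathrm{Pl}(\cdot)$ takes arbitrarily small positive values; $\mathrm{Pl}(\cdot)$ takes infinitely many values.*

**Proof:** (a) Let $U_k$ be the union of the first $k$ such events. Then $\mathrm{Pl}(U_k|U_{k+1})\le S(\delta)$. By PROD,
$$\mathrm{Pl}(U_{k+1})-\mathrm{Pl}(U_k)\ge\min_{\delta\le y\le1}\bigl(y-F(S(\delta),y)\bigr)>0,$$
which bounds $k$.

(b) Let $\Gamma(t,c)=S(F(S(t),S(c)))$. Choose $\eta$ so that $\partial_1\Gamma$ varies by at most $1/2$ on $[0,2\eta]^2$, and $\partial_1F(x,S(c))\ge1/2$ for all $x$ and all $c\le\eta$. The latter is possible because $\partial_1F(x,1)=1$.

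We may assume that $E$ is non-null. Put $c=\mathrm{Pl}(C)$ and $t=\mathrm{Pl}(E|\overline C)$. Since $\mathrm{Pl}(E)=F(t,S(c))$, we have $\mathrm{Pl}(E)\le t\le2\,\mathrm{Pl}(E)$. Since $\Gamma(t,0)=t$ and $\Gamma(0,0)=0$, the derivative $\partial_1\Gamma$ equals 1 somewhere in $[0,2\eta]^2$. It therefore lies in $[1/2,3/2]$ throughout that square. Finally, $\mathrm{Pl}(C\cup E)-\mathrm{Pl}(C)=\Gamma(t,c)-\Gamma(0,c)$.

(c) We first show that $\mathrm{Pl}(A_n)\to\mathrm{Pl}(A)$. If $A$ is null, then $\mathrm{Pl}(A_n)\le\mathrm{Pl}(E_n)$. Otherwise let $t_n=\mathrm{Pl}(E_n|A\cup E_n)$. As $F(t_n,\mathrm{Pl}(A))\le\mathrm{Pl}(E_n)$, we have $t_n\to0$. Both $\mathrm{Pl}(A_n)$ and $\mathrm{Pl}(A)$ lie between $y_n=\mathrm{Pl}(A\cup E_n)$ and $\mathrm{Pl}(A\setminus E_n)=F(S(t_n),y_n)$, and these two bounds differ by $o(1)$.

Applying this to $B$ and $A\cap B$, we see that every limit point $x$ of $\mathrm{Pl}(A_n|B_n)$ satisfies $F(x,\mathrm{Pl}(B))=\mathrm{Pl}(A\cap B)$. Thus $x=\mathrm{Pl}(A|B)$.

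(d) The first condition implies the second by (a), and the second implies the third. If the size is finite, partition $W$ into as many non-null cells as possible. Every event then differs by a null event from a union of cells, so there are only finitely many values. ∎

## 3 INFINITE SPACES

### 3.1 NONDEGENERATE RULES

Our main result says that one derivative of $F$ decides whether an infinite space is a smoothly rescaled probability.

**Theorem 3.1:** *Let a space of infinite size obey the rules $(F,S)$. If $F$ is nondegenerate, then the space is a rescaled probability. The rescaling $g$ agrees with $f$ on all values of* Pl*, and can be taken to be $C^1$ with $g'>0$ on $[0,1]$. Conversely, if there is a $C^1$ rescaling with $g'>0$ on $[0,1]$, then $F$ is nondegenerate.*

We first describe the configuration on which the proof rests. Let $A$, $A'$, and $E$ be pairwise disjoint and non-null. Put $B=A\cup A'$ and $C=B\cup E$, and let
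$$x_-=\mathrm{Pl}(A|C),\qquad x=\mathrm{Pl}(A|B),\qquad x_+=\mathrm{Pl}(A\cup E|C),$$
$$s=\mathrm{Pl}(E|C),\qquad t=\mathrm{Pl}(E|A\cup E).$$
By PROD and NEG,
$$x_-=F(x,S(s))=F(S(t),x_+),\qquad s=F(t,x_+).\tag{1}$$
Exchanging $A$ and $A'$ leaves $s$ unchanged and replaces $(x_-,x,x_+)$ by $(S(x_+),S(x),S(x_-))$. In particular, $S(x_+)=F(S(x),S(s))$. Since $F$ and $S$ are Lipschitz and $S$ is its own inverse on values, we obtain
$$x_-<x<x_+\le x_-+Ls,\tag{2}$$
where $L$ depends only on the rules. Let
$$\theta=\frac{x-x_-}{x_+-x_-}.$$

**Proof of Theorem 3.1:** Assume that $F$ is nondegenerate. Let $m(A)=f(\mathrm{Pl}(A))$, which is positive for non-null $A$. By Lemma 2.3(d), there are non-null events $E_n$ with $\mathrm{Pl}(E_n)\to0$.

*Step 1: the product rule.* Let $A\subseteq B$ be non-null. Put $t_n=\mathrm{Pl}(E_n|A\cup E_n)$, $u_n=\mathrm{Pl}(A\cup E_n|B\cup E_n)$, and $y_n=\mathrm{Pl}(B\cup E_n)$. Computing $\mathrm{Pl}(E_n)$ in two ways gives
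$$F(t_n,F(u_n,y_n))=F(F(t_n,u_n),y_n).$$
By Lemma 2.3(c), $t_n\to0$, $u_n\to\mathrm{Pl}(A|B)$, and $y_n\to\mathrm{Pl}(B)$. Dividing by $t_n>0$ and passing to the limit, we get
$$f(\mathrm{Pl}(A|B))=m(A)/m(B).\tag{3}$$
This also holds trivially for null $A$.

*Step 2: the probe.* Let $A_0$ and $A_0'$ be disjoint and non-null, and let $\xi=\mathrm{Pl}(A_0|A_0\cup A_0')$. Use the configuration above with $E=E_n$, $A=A_0\setminus E_n$, and $A'=A_0'\setminus E_n$. As $n\to\infty$, the numbers $x_-,x,x_+$ tend to $\xi$, while $s$ and $t$ tend to 0.

By (3), $f(x_-)=f(x)h(s)=h(t)f(x_+)$. By (1), $s=tf(x_+)(1+o(1))$, since $f(\xi)>0$. As $h(s)=1-\kappa s+o(s)$, it follows that
$$f(x)-f(x_-)=\kappa sf(\xi)+o(s),\qquad f(x_+)-f(x_-)=\kappa s+o(s).\tag{4}$$
On the other hand, $f$ is $C^1$, so (2) gives
$$f(x)-f(x_-)=\theta\,\bigl(f(x_+)-f(x_-)\bigr)+o(s).$$
Therefore $\kappa f(\xi)=\kappa\theta+o(1)$.

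Exchanging $A$ and $A'$ in (4) gives
$$h(x)-h(x_+)=\kappa sh(\xi)+o(s),\qquad h(x_-)-h(x_+)=\kappa s+o(s).$$
Since $h$ is $C^1$, the first difference is $1-\theta$ times the second, up to $o(s)$. Hence $\kappa h(\xi)=\kappa(1-\theta)+o(1)$. Adding the two conclusions, we obtain
$$\kappa\,\bigl(f(\xi)+h(\xi)-1\bigr)=0.\tag{5}$$

*Step 3: the sum rule.* Choose a non-null $A_0$ so unlikely that $\mathrm{Pl}(A_0)\le\eta$ and $f'(\mathrm{Pl}(A_0))>0$. Apply Step 2 with $A_0'=\overline{A_0}$. Then $C=W$, and Lemma 2.3(b) gives $x_+-x_-\ge s/2$ for large $n$. The second equation in (4) now shows that $\kappa\ge f'(\mathrm{Pl}(A_0))/2>0$.

By (3) and (5), $m(A_0)+m(A_0')=m(A_0\cup A_0')$ for all disjoint non-null $A_0$ and $A_0'$. The case where one of them is null is trivial. Thus $m$ is a probability, and $f(\mathrm{Pl}(A|B))=m(A|B)$.

*Step 4: the rescaling.* Let $X$ be the closure of the set of conditional values. By (2) and the first equation in (4), $Lf'(\xi)\ge\kappa f(\xi)$ for every value $\xi\in(0,1)$. By continuity the inequality holds on all of $X$, since 0 and 1 are limits of such values. Together with $f'(0)>0$, it shows that $f'>0$ on $X$.

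The zero set of $f'$ is compact, so it meets only finitely many of the intervals that make up $[0,1]\setminus X$. On each of these, $f$ has positive derivative at both ends and is larger at the right end. Replace it there by a $C^1$ function with positive derivative and the same values and derivatives at the ends. The result is the required $g$.

For the converse, $\mu$ takes arbitrarily small positive values. So there are events $A\subseteq B$ with $\mu(A|B)$ and $\mu(B)$ both positive and arbitrarily small. Along such pairs,
$$\Phi(\mathrm{Pl}(A|B),\mathrm{Pl}(B))=\frac{\mathrm{Pl}(A)}{\mathrm{Pl}(A|B)\,\mathrm{Pl}(B)}\longrightarrow g'(0).$$
Hence $f'(0)=g'(0)>0$. ∎

### 3.2 DENSE SETS OF VALUES

Nondegeneracy is a condition on the rules. We now show that it follows from a weak condition on the space.

**Theorem 3.2:** *Let a space obey the rules $(F,S)$. Suppose that for some $\delta\in(0,1)$, every interval $[\delta v,v]$ with $0<v\le1$ contains an unconditional value $\mathrm{Pl}(A)$. Then $F$ is nondegenerate and the space is a rescaled probability. In particular, this holds if the unconditional values are dense in $[0,1]$.*

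**Proof:** The size is infinite by Lemma 2.3(d), so it suffices to prove nondegeneracy. We use a bounded distortion estimate of the kind familiar from one-dimensional dynamics.

Let $\gamma=\delta/8$. For $j\ge0$, choose $A_j$ with $\delta\eta\gamma^j/2\le\mathrm{Pl}(A_j)\le\eta\gamma^j/2$. Fix $n$. For $j\le2n$, put $B_j=A_j\cup\dots\cup A_{2n}$ and $p_j=\mathrm{Pl}(B_j)$. Downward induction using Lemma 2.3(b) gives $p_j\le\eta\gamma^j$, because $1/2+3\gamma\le1$. Hence the ratios $\rho_j=p_{j+1}/p_j$ lie in $[\delta\gamma/2,\,1/4]$.

For $j\ge n$, put $q_j=\mathrm{Pl}(B_j|B_n)\ge p_j$ and $x_j=\mathrm{Pl}(B_{j+1}|B_j)$. Then $p_{j+1}=F(x_j,p_j)$ and $q_{j+1}=F(x_j,q_j)$. Let $M\ge1$ be a Lipschitz constant for $F(x,y)/y$, a function that equals 1 at $x=1$. We obtain
$$x_j\le\bar x:=1-\frac{3}{4M},\qquad \frac{q_{j+1}}{q_j}\le\rho_j+Mq_j.$$

The iterates of $y\mapsto F(\bar x,y)$, started at 1, decrease to the only fixed point, 0. So there is a $j_0$, independent of $n$, with $Mq_j\le1/4$ for $j\ge n+j_0$. From then on $q_{j+1}\le q_j/2$. Thus $\sum_jq_j\le j_0+2$, and
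$$q_{2n}\le\prod_{j=n}^{2n-1}\rho_j\Bigl(1+\frac{Mq_j}{\rho_j}\Bigr)\le K\,\frac{p_{2n}}{p_n},$$
with $K$ independent of $n$. Since $p_{2n}=F(q_{2n},p_n)$, this says that $\Phi(q_{2n},p_n)\ge1/K$. Both arguments tend to 0 as $n\to\infty$, so $f'(0)\ge1/K$. ∎

### 3.3 A DEGENERATE COUNTEREXAMPLE

It is natural to hope that infinite size alone would suffice. It does not.

**Theorem 3.3:** *There are rules with $F$ of class $C^\infty$ and $S(x)=1-x$, and a space obeying them, that is not a rescaled probability. The space is defined on all subsets of a countably infinite set, and only $\emptyset$ is null.*

We start from a finite counterexample and add worlds one at a time, each much less plausible than the last. Widely separated scales are also used in [Halpern 1999a]. The difficulty here is to keep the rule smooth in the limit.

A *stage* consists of a finite set $V$, numbers $p(A|B)$ for $A\subseteq B\subseteq V$ with $B\neq\emptyset$, a strictly monotonic set function $m$ with $m(\emptyset)=0$, and an additive set function $\nu$ that is positive on points. Writing $X$ for the set of values of $p$, we require:

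**I1.** $p(\emptyset|B)=0$ and $p(A|B)+p(B\setminus A|B)=1$.

**I2.** $m(A)/m(B)=\varphi(p(A|B))$ for a strictly increasing function $\varphi$ on $X$.

**I3.** $\nu(A)/\nu(B)=r(p(A|B))$ for some function $r$ on $X$.

**Example 3.4:** Let $V_0=\{a,b,c,d\}$, with $\nu$-weights $2,2,2,3$. For sets of weight $2,3,4,5,6,7,9$, let $\log_2m$ be $0,25,40,57,65,74,90$, respectively. The table lists all ways of splitting a set $B$ into nonempty parts $A$ and $A'$. Together with I1, it defines $p$.

| $\nu(A)+\nu(A')$ | $p(A\mid B)$ | $\log_2\frac{m(B)}{m(A)}$ | $\log_2\frac{m(B)}{m(A')}$ |
|---|---|---|---|
| $2+2$ | 7/14 | 40 | 40 |
| $3+4$ | 6/14 | 49 | 34 |
| $4+5$ | 5/14 | 50 | 33 |
| $2+3$ | 4/14 | 57 | 32 |
| $2+4$ or $3+6$ | 3/14 | 65 | 25 |
| $2+5$ | 2/14 | 74 | 17 |
| $2+7$ | 1/14 | 90 | 16 |

The last two columns verify I2, and I3 holds because $2/6=3/9$.

No increasing rescaling turns $p$ into a probability $\mu$. The first row would give $\mu(a)=\mu(b)=\mu(c)$, and the fifth would then make $\mu$ proportional to $\nu$. The second and third rows would give $3/7>4/9$, which is false. ∎

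The *nodes* of a stage are the triples $(u,y,z)=(p(A|B),p(B|C),p(A|C))$ for $A\subseteq B\subseteq C$ with $B\ne\emptyset$, together with $(0,0,0)$ and $(1,0,0)$. By I2, $\varphi(z)=\varphi(u)\varphi(y)$ at every node.

Let $\mathcal M$ be the convex set of $C^\infty$ functions on $[0,1]^2$ that are nondecreasing in each argument and satisfy the boundary identities of Definition 2.2. Given functions $\alpha$ and $\beta$ on $X$, we say that $F\in\mathcal M$ has *slopes* $(\alpha,\beta)$ if, for every node $(u,y,z)$,
$$F(u',y')=z+\alpha(y)(u'-u)+\beta(u)(y'-y)\quad\text{for all }(u',y')\text{ near }(u,y).\tag{6}$$
A convex combination of such functions has the corresponding combination of slopes. Call $(\alpha,\beta)$ *admissible* if $\alpha(0)=\beta(0)=0$, $\alpha(1)=\beta(1)=1$, $\alpha$ is strictly increasing, and $\beta$ is positive except at 0. The pair $(\varphi,r)$ is admissible.

**Lemma 3.5:** *For every stage, every admissible $(\alpha,\beta)$, and every $\rho\in(0,1)$, some $F\in\mathcal M$ has slopes $(\alpha,\beta)$ and has positive partial derivatives on $[\rho,1]^2$.*

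**Proof:** Extend $\varphi$ to a $C^\infty$ diffeomorphism of $[0,1]$, and let $H(x,y)=\varphi^{-1}(\varphi(x)\varphi(y))$. Then $H\in\mathcal M$ takes the right values at the nodes, and $\partial_1H\ge cy$ and $\partial_2H\ge cx$ for some $c>0$.

For any $\epsilon>0$ there is a smooth nonincreasing $\chi:[0,\infty)\to[0,1]$ that equals 1 near 0, vanishes on $[\epsilon,\infty)$, and satisfies $|v\chi'(v)|\le\epsilon$. (Take a slowly changing function of $\log v$.) We modify $H$ in three kinds of region. For small $\epsilon$ the regions are disjoint, and those of the last two kinds miss $[\rho,1]^2$.

*Nodes with $u,y>0$.* Let $\ell$ be the affine function in (6), and let $D$ denote distance from $(u,y)$. Use $H+\chi(D)(\ell-H)$. Since $\ell-H=O(D)$, the new gradient is within $O(\epsilon)$ of a convex combination of $\nabla H$ and $\nabla\ell$. Both of its entries are therefore positive. If the node lies on the top or right edge, then $\ell=H$ on that edge.

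*The node $(1,0,0)$.* Use $H+\chi(1-x)\chi(y)(y-H)$. As $0\le y-H\le y$, the $x$-derivative is nonnegative. The $y$-derivative is within $\epsilon$ of a convex combination of $\partial_2H$ and 1, so it is positive.

*Nodes with $u=0$.* Extend $\alpha$ to a smooth nondecreasing function on $[0,1]$ that is constant near each point of $X$. On the strip $x\le\epsilon$, use $(1-\chi(x))H+\chi(x)\,x\alpha(y)$. This is nondecreasing in $y$. Its $x$-derivative is
$$(1-\chi)\,\partial_1H+\chi\,\alpha(y)+\chi'(x)\,(x\alpha(y)-H).$$
If $x\alpha(y)\le H$, all three terms are nonnegative. Otherwise $\alpha(y)\ge cy$. The first two terms then total at least $cy$, while the third is at least $-\epsilon\alpha(y)=-O(\epsilon y)$.

Each modification preserves the boundary identities and gives (6) at the nodes concerned. ∎

**Lemma 3.6:** *Let $k\ge1$, and let $F\in\mathcal M$ have the slopes $(\varphi,r)$ of a stage on $V$. The stage extends to a stage on $V\cup\{w\}$, for a new world $w$, whose pair $(\varphi,r)$ gives the slopes of some $\tilde F\in\mathcal M$. Moreover:*

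*(a) $\|\tilde F-F\|_{C^k}\le2^{-k}$, and $\tilde F=(1-\lambda)F+\lambda F^*$, where $0<\lambda\le2^{-k}$ and $F^*\in\mathcal M$ has positive partial derivatives on $[2^{-k},1]^2$.*

*(b) For $A\subseteq B\subseteq V$ with $B\neq\emptyset$, adding $w$ to $B$, or to both sets, moves $x=p(A|B)$ to a point of $[(1-2^{-k})x,\ x+2^{-k}]$.*

**Proof:** Write $Bw$ for $B\cup\{w\}$. We use two small parameters, choosing first $t>0$ and then $\tau>0$. Put $p(\emptyset|w)=0$ and $p(w|w)=1$. For $x=p(A|B)$, put
$$p(A|Bw)=x-r(x)\frac{t}{m(B)},\qquad p(Aw|Bw)=x+(1-r(x))\frac{t}{m(B)}.$$
Call $x$ the *parent* of these values, and of itself. Condition I1 holds because $r(1-x)=1-r(x)$. Fix $t$ so small that (b) holds, values with different parents are ordered as their parents are, and every new node lies in the interior of the neighborhood (6) of its parent node.

We claim that $F$ already takes the right value at every new node. If the middle set is $\{w\}$, then the node has the form $(0,y',0)$ or $(1,y',y')$, and the boundary identities apply. Otherwise it comes from an old node $(u,y,z)$ by adding $w$ to $C$, to $B$ and $C$, or to all three sets. We have $\varphi(y)/m(B)=1/m(C)$ and $r(z)=r(u)r(y)$. In units of $t/m(C)$, the increments of (6) in the three cases are
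$$-r(u)r(y),\qquad -r(u)+r(u)(1-r(y)),\qquad 1-r(u)+r(u)(1-r(y)).$$
These equal $-r(z)$, $-r(z)$, and $1-r(z)$, which proves the claim. So on the enlarged set, $F$ has the slopes $\sigma_0$ that assign to each value the slopes of its parent.

Now put $m(Bw)=m(B)+\tau$ for all $B\subseteq V$, and $\nu(w)=\tau$. The $m$-ratios corresponding to the two displayed values of $p$ are
$$\varphi(x)-\varphi(x)\frac{\tau}{m(B)+\tau},\qquad \varphi(x)+(1-\varphi(x))\frac{\tau}{m(B)+\tau}.\tag{7}$$
Among values with the same parent, these ratios are ordered exactly as the values of $p$ are. Hence I2 holds for small $\tau$. The $\nu$-ratios are given by (7) with $r$ and $\nu$ in place of $\varphi$ and $m$. Since $m(B)$ determines $p(B|V)$, and hence $\nu(B)$, I3 holds too. Let $\sigma_\tau$ be the pair $(\varphi,r)$ of the new stage.

By (7), $\sigma_\tau=\sigma_0+\tau\sigma'+O(\tau^2)$ for some $\sigma'$. The first component of $\sigma'$ is strictly increasing on each family of values with a common parent. The second is positive on the nonzero values with parent 0. Both vanish at 0 and 1. So $\sigma_0+s\sigma'$ is admissible for some small $s>0$, which we fix.

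Admissibility is an open condition once the values at 0 and 1 are fixed. Choose a simplex of admissible pairs with $\sigma_0+s\sigma'$ in its interior, and apply Lemma 3.5 with $\rho=2^{-k}$ to each vertex. (The nodes do not depend on $\tau$.) For small $\tau$, the pair $\sigma_0+(s/\tau)(\sigma_\tau-\sigma_0)$ lies in the simplex. It therefore gives the slopes of a convex combination $F^*$ of these finitely many fixed functions. With $\lambda=\tau/s$, the function $\tilde F=(1-\lambda)F+\lambda F^*$ has slopes $\sigma_\tau$. Since $F^*$ stays bounded in $C^k$ as $\tau\to0$, (a) holds for small $\tau$. ∎

**Proof of Theorem 3.3:** Start from Example 3.4 and a function $F_0$ with slopes $(\varphi,r)$, given by Lemma 3.5. Apply Lemma 3.6 for $k=1,2,\ldots$ to obtain stages on sets $V_k$ and functions $F_k$. By (a), the $F_k$ converge with all derivatives to some $F\in\mathcal M$. On $[2^{-k},1]^2$ we have $\partial_iF\ge\prod_{j>k}(1-2^{-j})\,\partial_iF_k>0$ for $i=1,2$. So $F$ is strictly increasing in each argument on $(0,1]^2$. Each $F_j$ with $j\ge k$ satisfies PROD on $V_k$, and hence so does $F$.

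Let $W=\bigcup_kV_k$. For $B\ne\emptyset$ define
$$\mathrm{Pl}(A|B)=\lim_{k\to\infty}p(A\cap B\cap V_k\,|\,B\cap V_k).$$
By (b), the limit exists, and it is positive when $A\cap B\ne\emptyset$. Monotonicity, PROD, and NEG pass to the limit. On subsets of $V_0$ we recover Example 3.4, so the space is not a rescaled probability. ∎

### 3.4 COMPARISON TO OTHER VERSIONS OF COX'S THEOREM

Cox [1946] takes his functional equations to hold for all arguments; see [Snow 1998; Halpern 1999b]. Reichenbach's [1949] related argument already differentiates $F$ at the boundary, as we do. However, it assumes the sum rule and uses a functional equation everywhere. Theorem 3.1 uses only equations that are witnessed by events.

Paris [1994] assumes that the triples $(\mathrm{Pl}(A|B),\mathrm{Pl}(B|C),\mathrm{Pl}(C|D))$, for $A\subseteq B\subseteq C\subseteq D$, are dense in $[0,1]^3$. He needs only continuity of $F$, so neither his theorem nor ours contains the other. His axiom, though, excludes many ordinary probabilities. For example, if the worlds have probabilities $1/2,1/4,1/8,\ldots$, then the unconditional values fill $[0,1]$. Yet no event splits into three nearly equal parts, so the axiom fails. Theorems 3.1 and 3.2 both cover such spaces.

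Other versions look beyond the given space. They require that it can be refined or extended [Arnborg and Sjödin 2000; Halpern 1999b; Terenin and Draper 2015], that plausible values are assigned to real-valued unknowns [Dupré and Tipler 2006], or that a single plausibility function serves all problems and satisfies invariance principles [Clayton and Waddington 2017; Van Horn 2017]. Our hypotheses concern one fixed space and its rules.

## 4 FINITE SPACES

Halpern's [1999a] counterexample satisfies Definition 2.2, so small spaces can be non-probabilistic. A large finite space still contains unlikely events, and we can use them as probes.

### 4.1 SMOOTH RULES

We need the following theorem of Kalton and Roberts [1983]. Let $m$ be a real function on an algebra of sets, with $m(\emptyset)=0$ and $|m(A\cup A')-m(A)-m(A')|\le\epsilon$ for all disjoint $A$ and $A'$. Then $m$ is uniformly within $45\epsilon$ of a finitely additive signed measure.

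**Theorem 4.1:** *Let $(F,S)$ be $C^\infty$ rules with $F$ nondegenerate. There is a constant $K$, depending only on the rules, such that every space of size at least $n$ obeying them has a finitely additive probability $\mu$ with*
$$\bigl|f(\mathrm{Pl}(A|B))\,\mu(B)-\mu(A\cap B)\bigr|\le K/n$$
*for all $A$ and all non-null $B$. In particular, $|f(\mathrm{Pl}(A))-\mu(A)|\le K/n$.*

**Proof:** All implied constants depend only on the rules, and we may assume that $n$ is large. Let $m=f\circ\mathrm{Pl}$. Both $f$ and $\partial_2F(\cdot,0)$ are nondecreasing and have derivative $f'(0)>0$ at 0. So $\Phi$ is positive on the closed square, and $F(x,y)$ lies between constant multiples of $xy$.

*Step 1: unlikely events.* Shrink $\eta$ so that $f'\ge f'(0)/2$ on $[0,\eta]$. Divide $n$ disjoint non-null events into $N(\eta)$ groups of nearly equal cardinality. By Lemma 2.3(a), the union $U$ of some group has $\mathrm{Pl}(U)<\eta$. By Lemma 2.3(b), the plausibilities of its members sum to at most $2\,\mathrm{Pl}(U)$. So three members $E,E_1,E_2$ have plausibility at most some $\epsilon=O(\mathrm{Pl}(U)/n)$.

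*Step 2: stability.* Let $D\subseteq C$ be non-null and $A\subseteq C$. With $y=\mathrm{Pl}(A\cup D|C)$ and $t=\mathrm{Pl}(D|A\cup D)$, we have
$$\mathrm{Pl}(A\cup D|C)-\mathrm{Pl}(A\setminus D|C)=y-F(S(t),y)=O(ty)=O(\mathrm{Pl}(D|C)).\tag{8}$$
In particular, changing an event inside $E$, $E_1$, or $E_2$ changes $m$ by $O(\epsilon)$.

*Step 3: the product rule.* The function
$$\Delta(t,u,y)=F(F(t,u),y)-F(t,F(u,y))$$
vanishes identically when $t=0$ and when $u$ or $y$ is 0 or 1. So $\Delta=tuy(1-u)(1-y)\,\Theta$ with $\Theta$ smooth. Differentiating at $t=0$ gives
$$f(u)f(y)-f(F(u,y))=uy(1-u)(1-y)\,\Theta(0,u,y).$$
Let $D\subseteq A\subseteq B\subseteq C$ be non-null, and put $t=\mathrm{Pl}(D|A)$, $u=\mathrm{Pl}(A|B)$, and $y=\mathrm{Pl}(B|C)$. By PROD, $\Delta(t,u,y)=0$. So $\Theta(0,u,y)=O(t)$ unless $u$ or $y$ is 1. Since $tuy=O(\mathrm{Pl}(D|C))$, in all cases
$$f(\mathrm{Pl}(A|C))=f(u)f(y)+O\bigl(\mathrm{Pl}(D|C)(1-u)(1-y)\bigr).\tag{9}$$

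Now take any $A\subseteq B$ with $B$ non-null, and apply (9) to $E\subseteq A\cup E\subseteq B\cup E\subseteq W$. Put $s=\mathrm{Pl}(E|B\cup E)$. By PROD and NEG, $\mathrm{Pl}(A|B\cup E)$ is within $O(s)$ of $\mathrm{Pl}(A|B)$. By (8), so is $\mathrm{Pl}(A\cup E|B\cup E)$. As $s\,m(B\cup E)=O(\epsilon)$, we obtain
$$m(A)=f(\mathrm{Pl}(A|B))\,m(B)+O(\epsilon).\tag{10}$$

*Step 4: the probe.* Take the configuration of Section 3.1, with $E_1\subseteq A$, and put $\epsilon'=\epsilon/\mathrm{Pl}(C)$. Then $s$ and $\mathrm{Pl}(E_1|C)$ are $O(\epsilon')$. Applying (9) to $A\subseteq B\subseteq C$ and to $A\subseteq A\cup E\subseteq C$, with $D=E_1$, gives
$$f(x_-)=f(x)h(s)+O(\epsilon's),\qquad f(x_-)=h(t)f(x_+)+O(\epsilon't).$$
By (1), $t=O(s/x_+)$ and $s=tf(x_+)+O(t^2x_+)$. Expanding $h$ at 0, we find that
$$f(x)-f(x_-)=s\bigl(\kappa f(x)+O(\epsilon')\bigr),\qquad f(x_+)-f(x_-)=s\bigl(\kappa+O(\epsilon'/x_+)\bigr).\tag{11}$$

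Apply this first with $A=U\setminus E$ and $A'=\overline U$. Then $\epsilon'/x_+=O(1/n)$, and Lemma 2.3(b) gives $f(x_+)-f(x_-)\ge sf'(0)/4$. Hence, for large $n$,
$$\kappa\ge f'(0)/4-O(1/n)>0.\tag{12}$$

*Step 5: the sum rule.* We show that $m(A)+m(A')=m(A\cup A')+O(\epsilon)$ for all disjoint $A$ and $A'$. By Step 2, we may assume that $E_1\subseteq A$, $E_2\subseteq A'$, and neither event meets $E$. By (10), and since $m(B)=O(\mathrm{Pl}(C))$, it is enough to prove that $f(x)+h(x)=1+O(\epsilon')$.

Fix a large constant $K_0$. If $x$ or $S(x)$ is at most $K_0\epsilon'$, the claim follows from Lipschitz continuity. Otherwise, (2) gives
$$f(x)-f(x_-)=\theta\,\bigl(f(x_+)-f(x_-)\bigr)+O(s^2).$$
For $K_0$ large enough, (11) then yields
$$\theta=f(x)\bigl(1+O(\epsilon'/x_+)\bigr)+O(\epsilon')=f(x)+O(\epsilon').$$
Exchanging $A$ and $A'$, and interpolating $h$ in place of $f$, gives $1-\theta=h(x)+O(\epsilon')$. The claim follows.

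By the Kalton–Roberts theorem, $m$ is within $O(\epsilon)$ of a finitely additive signed measure. Since $m\ge0$, the negative part of that measure has mass $O(\epsilon)$. Normalizing its positive part gives a probability $\mu$ within $O(\epsilon)$ of $m$. Equation (10) completes the proof. ∎

### 4.2 ANALYTIC RULES

Call the rules *analytic* if $F$ and $S$ extend to real-analytic functions on neighborhoods of their closed domains. Polynomial rules are an example. For such rules the error disappears, and nondegeneracy need not be assumed.

**Theorem 4.2:** *For every pair of analytic rules there is an $n_0$ such that every space of size at least $n_0$ obeying them is a rescaled probability. In fact, either the spaces obeying them have bounded size, or $f$ is an increasing bijection with*
$$f(F(x,y))=f(x)f(y),\qquad f(S(x))=1-f(x)\qquad\text{for all }x,y\in[0,1].$$

**Proof:** We use the following fact. Suppose that a function is analytic near a point $P$ and, for every $k$, vanishes on products of $k$-element sets arbitrarily close to $P$. Then it vanishes near $P$. Indeed, its divided differences on these sets are zero, and they converge to its Taylor coefficients at $P$.

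Assume that the sizes are unbounded. By Lemma 2.3(a), for all $k$ and $\delta$ some space has $3k$ disjoint non-null events whose union has plausibility less than $\delta$. The complements of their successive unions form a chain with $3k$ distinct plausibilities, all at least $S(\delta)$. Take $A$, $B$, and $C$ from the bottom, middle, and top thirds of the chain. The triple $(\mathrm{Pl}(A|B),\mathrm{Pl}(B|C),\mathrm{Pl}(C))$ is a zero of $\Delta$ near $(1,1,1)$. The map
$$(t,u,y)\mapsto\bigl(F(t,F(u,y)),\,F(u,y),\,y\bigr)$$
sends it to $(\mathrm{Pl}(A),\mathrm{Pl}(B),\mathrm{Pl}(C))$, and these images form a product of $k$-element sets. At $(1,1,1)$ the Jacobian of the map is triangular with unit diagonal, so the map has a local analytic inverse. Hence $\Delta$ vanishes near $(1,1,1)$, and therefore on the whole cube.

Differentiating at $t=0$ gives $f(F(u,y))=f(u)f(y)$. Being analytic, nondecreasing, and nonconstant, $f$ is an increasing bijection. Write $f(x)\sim\beta x^d$ at 0, with $\beta>0$. Then $f(F(x,x))=f(x)^2$ gives $F(x,x)\sim\beta^{1/d}x^2$. So $F$ is nondegenerate, and $\kappa>0$ by (12).

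Let $T=f\circ S\circ f^{-1}$. It is analytic near 0, with $T(0)=1$ and $T'(0)=-\kappa/f'(0)\ne0$. For disjoint unlikely events $A$ and $B$, put $a=f(\mathrm{Pl}(A))$ and $b=f(\mathrm{Pl}(B))$. Computing $f(\mathrm{Pl}(\overline A\cap\overline B))$ by conditioning on $\overline A$ and on $\overline B$ gives
$$T(a)\,T\bigl(b/T(a)\bigr)=T(b)\,T\bigl(a/T(b)\bigr).$$
Let $A$ and $B$ range over the successive unions from two disjoint groups of $k$ unlikely events. The fact above shows that this identity holds for all $(a,b)$ near $(0,0)$. Differentiating at $b=0$ and dividing by $T'(0)$ gives $T(a)-aT'(a)=1$. Comparing Taylor coefficients, we get $T(a)=1+T'(0)a$.

Thus $f(S(x))=1+T'(0)f(x)$ near 0, and hence on $[0,1]$. Taking $x=1$ gives $T'(0)=-1$. With both identities in hand, PROD and NEG become the product and sum rules for $f\circ\mathrm{Pl}$. ∎

## 5 DISCUSSION

Events force the algebraic laws of $\oplus$ and $\otimes$ only on special triples of values. The usual response has been to assume enough events to make those triples dense. For smooth nondegenerate rules this is unnecessary. One sequence of increasingly unlikely events carries the laws of probability to every event in the space. Theorem 3.3 shows that the condition at the origin is needed for this to work.

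Our results have definite limits. They concern real values and strictly monotonic rules, they require smoothness at the boundary, and they give only finite additivity. We do not know whether density of the unconditional values suffices when the rules are merely continuous, or whether the rate in Theorem 4.1 is optimal. Finally, plausibility measures in general take values in a partially ordered set. When the values are vectors, the analogue of $f$ is matrix-valued, and it would be interesting to learn which calculi then take the place of probability.
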